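\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A Multigrid Method for Nonlinear Eigenvalue Problems without Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multigrid scheme is constructed for the problem $-\Delta u+f(x,u)=\lambda u$, $\|u\|_{L^2}=1$, in dimension $d=2,3$. It needs neither an initial guess nor nondegeneracy. It encloses all eigenpairs within prescribed bounds on $|\lambda|$ and $\|u\|_{L^\infty}$, with a backward error of order $h^2$ on convex domains. The coarsest mesh must resolve the size of the data, but not any spectral gap. The work is linear in the number of unknowns if $f$ and its first $r+1$ derivatives in $u$ are bounded for bounded $u$ and $rd>2\kappa$, where $\kappa$ bounds the dimension of the kernel of the linearized problem. For a ground state within the prescribed bounds in two dimensions, six derivatives always suffice to obtain the minimal energy to finite element accuracy in linear work. Work is counted in real arithmetic with exact element integrals, and our bounds on the constants grow at least exponentially with the dimension of the coarsest space.
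\end{abstract}

\section{Introduction}
Stationary states of condensates and of many other mean-field models solve an elliptic eigenvalue problem in which the operator depends on the eigenfunction. For linear boundary value problems, multigrid methods reach the discretization error with work proportional to the number $N$ of unknowns \cite{Hackbusch,Xu}. It is natural to ask for which nonlinear eigenvalue problems the same is possible.

Building on the multilevel correction method \cite{LinXie}, Xie \cite[Theorems 5.1 and 6.1]{Xie} proved that one eigenpair can be computed to finite element accuracy with almost linear work. That result assumes quasi-optimal error estimates for the eigenpair on Galerkin subspaces (Assumptions A1 and A2 there), and a coarsest mesh which is fine relative to their constants. Its work bound contains the number of nonlinear iterations as a parameter. Jia, Xie, Xie and Xu \cite{JXXX} replaced the accurate linear solves by a fixed number of multigrid steps, for simple eigenvalues and under assumptions of the same kind. Xu, Xie and Yue \cite{XXY} obtained linear work with a Newton scheme, for ground states whose linearization is coercive as in \cite{CCM}.

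These results follow a single eigenpair which is stable under perturbation. Such stability is lost at bifurcation points, for example when a ground state breaks its symmetry \cite{KKP}. Multilevel methods for folds and other singular points of known type use continuation or augmented systems \cite{BolstadKeller,ChanKeller,Moret}. Several solutions can be sought by deflation \cite{FBF} or by multilevel generation of initial guesses \cite{HLL}. We know of no published linear work bound which covers eigenpairs of arbitrary degeneracy, or which guarantees that no eigenpair is overlooked.

This paper proves such a bound. Let $h^{2s}$ be the order of the $L^2$ finite element error for the Poisson equation, so that $s=1$ on convex domains. We fix a window $|\lambda|\le\Lambda$, $\|u\|_\infty\le M$. We assume that $f$ is of class $C^{r+1}$ in $u$ with bounds uniform in $x$, and that the coarsest mesh satisfies the explicit condition (\ref{coarse}), which involves no spectral gap. The results are the following.
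\begin{itemize}
\item One run of the scheme encloses every eigenpair in the window, and everything that it returns has backward error $\cO(h^{2s})$ (Theorem \ref{thm:main}). At nondegenerate eigenpairs this gives the usual optimal error estimates. At degenerate ones the distance to an exact eigenpair may be of lower order (Corollary \ref{cor:forward}).
\item The work is $\cO(N)$ if $rd>2s\kappa$, where $\kappa$ is the largest nullity of an eigenpair with $|\lambda|\le\Lambda$, $\|u\|_\infty\le3M$ (Theorem \ref{thm:work}). Thus $C^2$ suffices in the nondegenerate case, $C^3$ suffices if $\kappa<d$, and $C^\infty$ always suffices. Each eigenfunction that is written out costs a further $\cO(N)$.
\item If $d=2$, $r=5$ and the window contains a ground state, the minimal energy is computed with error $\cO(h^{2s})$ in work $\cO(N)$. Nothing is assumed about convexity, uniqueness or nullity (Corollary \ref{cor:plane}).
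\item On convex domains, no deterministic method using linear information on $f$ computes the minimal energy with a better worst-case order of work (Theorem \ref{thm:lower}). Moreover, the single-vector correction scheme of \cite{Xie} has no algebraic convergence rate that is uniform in the gap (Theorem \ref{thm:fail}).
\end{itemize}

The procedure has three parts. (1) The eigenvalue and the coarse component of the eigenfunction are frozen, which turns the fixed-point correction of \cite{Xie} into a contraction and leaves finitely many equations. (2) These equations are approximated by piecewise polynomials in a sweep from the finest mesh to the coarsest. Fine meshes are sampled rarely, coarse meshes are sampled often, and regions without solutions are removed on the way. (3) The polynomial problem is solved without using any mesh.

The first part is a global Lyapunov--Schmidt reduction, as in Cesari \cite{Cesari} and, numerically, Cal Neto and Tomei \cite{CalNetoTomei}. Related finite element reductions are analysed in \cite{BRR,MarionXu}. Interpolating differences of levels with level-dependent resolution is due to Heinrich \cite{Heinrich}; see also \cite{TJWG}. The removal of boxes is a cell exclusion method \cite{AEG}. Our contribution is to interleave these devices so that the work exponent is governed by the nullity, and to prove the resulting estimates. They are complexity results: our constants grow at least exponentially with the dimension of the coarsest space, and no practical advantage is claimed for a well separated eigenpair.

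Section 2 contains the notation and the assumptions. Section 3 treats the reduction, and Section 4 the correction step. The multigrid scheme and its error estimates are in Section 5, its work is estimated in Section 6, and the lower bounds are proved in Section 7. Section 8 concludes.

\section{Finite element discretization and assumptions}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polytope and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, $\|v\|_a=\|\nabla v\|_0$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\cdot\|_a$.

Start from a mesh $\mathcal T_H$ and refine it regularly with a fixed factor $\beta\ge2$. This gives mesh sizes $h_k=\beta^{-k}H$ and linear (on rectangular cells, multilinear) finite element spaces
\[
V_H=V_0\subset V_1\subset\cdots\subset V_\infty:=V,\qquad N_k:=\dim V_k\approx\beta^{dk}.
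\]
Put $G(\lambda,u)=\lambda u-f(\cdot,u)$. For $0\le k\le\infty$, an eigenpair on $V_k$ is a pair $(\lambda,u)\in\R\times V_k$ with
\begin{equation}\label{evp}
\|u\|_0=1,\qquad(\nabla u,\nabla v)=(G(\lambda,u),v)\quad\forall v\in V_k.
\end{equation}
Fix $\Lambda,M>0$, and let $\cE_k(M)$ be the set of these eigenpairs with $|\lambda|\le\Lambda$ and $\|u\|_\infty\le M$. The index $k=\infty$ refers to the continuous problem and is usually omitted. The energy is
\[
E(v)=\frac12\|v\|_a^2+\int_\Omega F(x,v)\,dx,\qquad F(x,t)=\int_0^tf(x,t')\,dt'.
\]
The \emph{nullity} of a continuous eigenpair $(\lambda,u)$ is the dimension of the space of solutions $(\mu,v)\in\R\times V$ of
\begin{equation}\label{lin}
-\Delta v+(f_t(x,u)-\lambda)v=\mu u,\qquad(u,v)=0.
\end{equation}
The eigenpair is \emph{nondegenerate} if its nullity is zero.

Let $P_k$ be the Ritz projection onto $V_k$, let $T=(-\Delta)^{-1}:L^2(\Omega)\to V$, and set $T_k=P_kT$.

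\medskip\noindent{\bf Assumption A}: There are $s\in(1/2,1]$ and constants $C_A,C_I$ such that, with $\eta_k:=C_Ah_k^s$,
\[
\|(T-T_k)g\|_a\le\eta_k\|g\|_0\quad\forall g\in L^2(\Omega),\qquad
\|v\|_\infty\le C_Ih_k^{-1/2}\|v\|_a\quad\forall v\in V_k.
\]

\noindent{\bf Assumption B}: On each $V_k$, $1\le k<\infty$, there is an iteration for the discrete Poisson equation which, for any right-hand side and starting value, reduces the error in $\|\cdot\|_a$ by the factor $\gamma:=1/(2\beta)$ with work $\cO(N_k)$. We call it a \emph{cycle}. A cycle on $V_0$ is an exact solve.

\medskip
Both assumptions hold on shape-regular quasi-uniform meshes, with $C_A$ and $C_I$ independent of $H$. The first follows from $H^{1+s}$ regularity \cite{Dauge}, with $s=1$ if $\Omega$ is convex, and from the inverse inequality between $L^6$ and $L^\infty$. For the second, take a fixed number of V-cycles \cite{BramblePasciak}.

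\medskip\noindent{\bf Assumption C}: The function $f(x,t)$ is measurable in $x$ and of class $C^{r+1}$ in $t$, for an integer $r\ge1$. The derivatives $\partial_t^jf$, $0\le j\le r+1$, are bounded on $\Omega\times[-4M,4M]$.

\medskip
Let $K$ bound $|\lambda t-f(x,t)|$ and $|\lambda-f_t(x,t)|$ for $|\lambda|\le\Lambda+1$ and $|t|\le4M$.

\medskip\noindent{\bf Assumption D}: The coarsest mesh satisfies
\begin{equation}\label{coarse}
K\eta_0^2\le\frac12,\qquad\sigma|\Omega|^{1/2}K\le M,
\end{equation}
where $\sigma:=C_IC_AH^{s-1/2}\bigl(1+\beta^{1/2}/(1-\beta^{1/2-s})\bigr)$.

\medskip
This is true for all small $H$. The last assumption is used only for ground states. Let
\[
E_0=\inf\{E(v):v\in V,\ \|v\|_0=1,\ \|v\|_\infty\le4M\},
\]
and call $(\lambda,u)\in\cE(3M)$ a \emph{ground state} if $E(u)=E_0$.

\medskip\noindent{\bf Assumption E}: The set $\cE(M)$ contains a ground state.

\medskip
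In particular, if $E$ has a bounded minimizer on the unit sphere of $L^2(\Omega)$, then Assumption E holds for large $\Lambda$ and $M$, and $E_0$ is the minimum.

\begin{remark}\label{rem:sign}
Suppose that $tf(x,t)\ge-ct^2$ with $c\ge0$, as for the defocusing Gross--Pitaevskii equation with a bounded potential. For an eigenpair with $|\lambda|\le\Lambda$ and $f(\cdot,u)\in L^1(\Omega)$, Kato's inequality gives $-\Delta|u|\le(\Lambda+c)|u|$. Hence $\|u\|_\infty\le(\Lambda+c)\|T\|_{L^2\to L^\infty}$. For $M$ at least this large, the window restricts only the eigenvalue.
\end{remark}

The \emph{data} are $\Omega,\mathcal T_H,\beta,\Lambda,M$ and the constants and bounds in Assumptions A--C. Constants denoted by $C,C_0,C_1,\dots$ or hidden in $\lesssim$ depend only on the data. Constants $C_f$ may depend on $f$ in other ways as well. No constant depends on the number of levels.

By duality, $\|w\|_0\le\eta_i\|w\|_a$ if $P_iw=0$. Since $T_k-T_i=P_k(T-T_i)$ for $i\le k\le\infty$, we get
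\begin{equation}\label{Tdiff}
\|(T_k-T_i)g\|_a\le\eta_i\|g\|_0,\qquad\|(T_k-T_i)g\|_0\le\eta_i^2\|g\|_0.
\end{equation}
Set $S_k=T_k-T_0$. Summing the inverse inequality over the differences $T_i-T_{i-1}$ gives, for $0\le k\le\infty$,
\begin{equation}\label{Sinf}
\|S_kg\|_\infty\le\sum_{i\ge1}C_Ih_i^{-1/2}\eta_{i-1}\|g\|_0=\bigl(\sigma-C_IC_AH^{s-1/2}\bigr)\|g\|_0.
\end{equation}

\section{Reduction to the coarsest space}
This section replaces (\ref{evp}), on every level, by $m:=N_0+1$ equations in $m$ unknowns. We identify $\R\times V_0$ with $\R^m$ through nodal values, and denote the maximum norm by $|\cdot|$. Then
\[
Q=\{z=(\lambda,\xi)\in\R\times V_0:\ |\lambda|\le\Lambda,\ \|\xi\|_\infty\le2M\}
\]
is a box. For $|\lambda|<\Lambda+1$ and $\|\xi\|_\infty<3M$, consider the map $u\mapsto\xi+S_kG(\lambda,u)$ on the set $\{\|u\|_\infty\le4M\}$, which is closed in $L^2(\Omega)$. By (\ref{coarse})--(\ref{Sinf}), its values are within $M$ of $\xi$ in $L^\infty$, and it is an $L^2$ contraction with factor $1/2$. So it has a unique fixed point
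\begin{equation}\label{fix}
U_k(z)=\xi+S_kG(\lambda,U_k(z)).
\end{equation}
For $z\in Q$ we have $U_k(z)\in V_k$, $P_0U_k(z)=\xi$ and $\|U_k(z)\|_\infty\le3M$. Define $\mathcal J=(\mathcal J^R,\mathcal J^e)$, with values in $\R^m\times\R$, by
\begin{align*}
\mathcal J^R(z,u)&=\bigl(\|u\|_0^2-1,\ \xi-T_0G(\lambda,u)\bigr),\\
\mathcal J^e(z,u)&=\frac12\|\xi\|_a^2+\frac12(G(\lambda,u),u-\xi)+\int_\Omega F(x,u)\,dx,
\end{align*}
and set $J_k(z)=(R_k(z),e_k(z))=\mathcal J(z,U_k(z))$.

\begin{lemma}\label{lem:red}
Let Assumptions A, C and D hold, and let $0\le k\le\infty$. On $Q$ we have
\begin{equation}\label{ident}
U_k-T_kG(\lambda,U_k)=\xi-T_0G(\lambda,U_k),\qquad e_k=E(U_k).
\end{equation}
If $z\in Q$ and $R_k(z)=0$, then $(\lambda,U_k(z))\in\cE_k(3M)$. Conversely, if $(\lambda,u)\in\cE_k(M)$, then $z=(\lambda,P_0u)$ lies in $Q$, $u=U_k(z)$ and $R_k(z)=0$.
\end{lemma}
\begin{proof}
The first identity restates (\ref{fix}). The function $w=U_k-\xi\in V_k$ satisfies $P_0w=0$. Hence $\|U_k\|_a^2=\|\xi\|_a^2+\|w\|_a^2$ and $\|w\|_a^2=(G(\lambda,U_k),w)$, which gives the second identity. Problem (\ref{evp}) says that $\|u\|_0=1$ and $u=T_kG(\lambda,u)$, so zeros of $R_k$ give eigenpairs. For $(\lambda,u)\in\cE_k(M)$ we have $P_0u=T_0G(\lambda,u)$, and thus $u=P_0u+S_kG(\lambda,u)$. This implies $\|P_0u\|_\infty\le2M$, and $u=U_k(z)$ by uniqueness of the fixed point.
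\end{proof}

The next theorem shows that the reduced maps converge together with their derivatives, whether or not the eigenpairs are stable.

\begin{theorem}\label{thm:reg}
Let Assumptions A, C and D hold. The maps $U_k:Q\to V$ and $J_k:Q\to\R^{m+1}$ are of class $C^r$, with norms $\lesssim1$ for $0\le k\le\infty$. For finite $k$ and $z\in Q$,
\begin{equation}\label{mixed}
\|U(z)-U_k(z)\|_0+\eta_k\|U(z)-U_k(z)\|_a+\|J-J_k\|_{C^r(Q)}\lesssim\eta_k^2.
\end{equation}
\end{theorem}
\begin{proof}
Put $b_k=\lambda-f_t(\cdot,U_k)$. The operator $v\mapsto S_k(b_kv)$ has norm at most $1/2$ on $L^2$, and maps $L^2$ into $V\cap L^\infty$ with a bound independent of $k$. Therefore the equation $v=w+S_k(b_kv)$ has a unique solution, and
\begin{equation}\label{resolv}
\|v\|_0\le2\|w\|_0,\qquad\|v\|_\infty\lesssim\|w\|_\infty,\qquad\|v\|_a\lesssim\|w\|_a
\end{equation}
whenever the right-hand sides are finite. By Assumption C, the map $u\mapsto f(\cdot,u)$ is $C^r$ on the open ball of radius $4M$ in $L^\infty$. The implicit function theorem shows that $U_k$ is $C^r$ near $Q$ with values in $L^\infty$, and then by (\ref{fix}) with values in $V$. For a multi-index $\alpha$ with $1\le|\alpha|\le r$,
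\begin{equation}\label{deriv}
\partial^\alpha U_k=\partial^\alpha\xi+S_k(b_k\partial^\alpha U_k+g_{k,\alpha}).
\end{equation}
Here $g_{k,\alpha}$ is a polynomial, the same for all $k$, in the functions $\partial_t^jf(\cdot,U_k)$ with $j\le|\alpha|$ and $\partial^{\alpha'}U_k$ with $|\alpha'|<|\alpha|$. Induction and (\ref{resolv}) give $\|\partial^\alpha U_k\|_\infty+\|\partial^\alpha U_k\|_a\lesssim1$.

Next we claim that
\begin{equation}\label{claim}
\|\partial^\alpha(U-U_k)\|_0\lesssim\eta_k^2,\qquad|\alpha|\le r.
\end{equation}
For $\alpha=0$ this follows from (\ref{Tdiff}), the contraction property and
\[
U-U_k=(T-T_k)G(\lambda,U)+S_k\bigl(G(\lambda,U)-G(\lambda,U_k)\bigr).
\]
The same identity then gives $\|U-U_k\|_a\lesssim\eta_k$. For $|\alpha|\ge1$, (\ref{deriv}) shows that $v=\partial^\alpha(U-U_k)$ solves $v=w+S_k(b_kv)$ with
\[
w=(T-T_k)(b_\infty\partial^\alpha U+g_{\infty,\alpha})+S_k\bigl((b_\infty-b_k)\partial^\alpha U+g_{\infty,\alpha}-g_{k,\alpha}\bigr).
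\]
The functions $\partial_t^jf$, $j\le r$, are Lipschitz in $t$. In each difference of products, exchange one factor at a time. Estimate the exchanged factor in $L^2$ by the induction hypothesis, and the other factors in $L^\infty$. This gives $\|w\|_0\lesssim\eta_k^2$, and (\ref{claim}) follows from (\ref{resolv}).

Finally, each component of $\partial^\alpha J_k$, $|\alpha|\le r$, is the integral of a fixed polynomial in $z$, basis functions of $V_0$, $F(\cdot,U_k)$, the $\partial_t^jf(\cdot,U_k)$ with $j\le r$, and the derivatives of $U_k$ of order at most $r$. All factors are bounded, and the same exchange argument completes the proof of (\ref{mixed}).
\end{proof}

\section{One correction step with frozen coarse component}
We now evaluate $U_k$ and $J_k$. This needs Poisson solves of optimal accuracy in $L^2$, while Assumption B concerns only the energy norm. We therefore follow the usual nested iteration \cite{Hackbusch} by a sweep in the opposite direction.

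\begin{algorithm}\label{alg:poisson}
Poisson Solver (input: $g$, a level $k\ge1$ and an integer $\ell\ge0$)
\begin{enumerate}
\item Set $v=T_0g$. For $i=1,\dots,k$, update $v$ by one cycle on $V_i$ for the equation with solution $T_ig$. Then perform $\ell$ more cycles on $V_k$.
\item For $i=k-1,\dots,0$, apply one cycle, starting from zero, to the problem of finding $c\in V_i$ with
\[
(\nabla c,\nabla\psi)=(g,\psi)-(\nabla v,\nabla\psi)\quad\forall\psi\in V_i,
\]
and add the result to $v$.
\end{enumerate}
The output is denoted by $T_k^\ell g$.
\end{algorithm}

\begin{lemma}\label{lem:poisson}
Let Assumptions A and B hold. Given the load vector on $V_k$, Algorithm \ref{alg:poisson} needs work $\cO((1+\ell)N_k)$, and
\begin{gather*}
\|T_kg-T_k^\ell g\|_a\le2^{-\ell}\eta_k\|g\|_0,\qquad
\|T_kg-T_k^\ell g\|_0\le2^{1-\ell}\beta\eta_k^2\|g\|_0,\\
\|T_k^\ell g-T_0g\|_\infty\le\sigma\|g\|_0.
\end{gather*}
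\end{lemma}
\begin{proof}
In Step 1, suppose that $\|T_{i-1}g-v\|_a\le\eta_{i-1}\|g\|_0$. By (\ref{Tdiff}), after the cycle on $V_i$ we have $\|T_ig-v\|_a\le2\gamma\eta_{i-1}\|g\|_0\le\eta_i\|g\|_0$. So the error $w_k=T_kg-v$ after Step 1 satisfies $\|w_k\|_a\le\delta:=2^{-\ell}\eta_k\|g\|_0$.

Let $w_i$ be the error after the correction on $V_i$ in Step 2. The problem on $V_i$ has the solution $P_iw_{i+1}$. Hence $w_i-w_{i+1}\in V_i$ and
\[
\|P_iw_i\|_a\le\gamma\|P_iw_{i+1}\|_a\le\gamma\|P_{i+1}w_{i+1}\|_a.
\]
It follows that $\|w_0\|_a\le\delta$ and $\|P_iw_i\|_a\le\gamma^{k-i}\delta$. Since $P_0w_0=0$ and $w_0-w_i\in V_{i-1}$, we have $w_0=\sum_{i=1}^k(P_i-P_{i-1})w_i$. By duality,
\[
\|w_0\|_0\le\sum_{i=1}^k\eta_{i-1}\gamma^{k-i}\delta\le2\beta\eta_k\delta.
\]
The third estimate follows from (\ref{Sinf}) and $\|w_0\|_\infty\le C_Ih_k^{-1/2}\delta$. In Step 2 the residual is restricted from level to level and the corrections are summed at the end, so this step costs $\cO(\sum_{i\le k}N_i)=\cO(N_k)$.
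\end{proof}

The correction step solves the same auxiliary problem as \cite[Algorithm 3.1]{Xie}. In place of the eigenvalue problem on an augmented space, it only restores the coarse component:
\[
\mathit{Correction}(z,u,k,\ell):=\xi+T_k^\ell G(\lambda,u)-T_0G(\lambda,u).
\]

\begin{algorithm}\label{alg:eval}
Evaluation of the Reduced Map (input: $z\in Q$ and integers $k,\ell\ge0$)
\begin{enumerate}
\item Set $u=\xi$. For $i=1,\dots,k$, perform $\lceil\log_2(2\beta^2)\rceil$ updates $u\leftarrow\mathit{Correction}(z,u,i,0)$.
\item If $k\ge1$, perform $\ell$ updates $u\leftarrow\mathit{Correction}(z,u,k,\ell)$.
\end{enumerate}
The output is $u_k^\ell(z)=u$ and $J_k^\ell(z)=\mathcal J(z,u)$.
\end{algorithm}

Work means arithmetic operations and comparisons of real numbers. As in \cite{Xie}, assembly on level $k$ is exact and costs $\cO(N_k)$. That is, for $v,\psi\in V_k$ the integrals of $f(x,v)\psi$ and $F(x,v)$ over a cell have unit cost. If $f$ is a polynomial in $t$, this needs only finitely many moments of its coefficients on each finest cell. The moments on all coarser cells then follow by summation in linear work.

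\begin{theorem}\label{thm:eval}
Under Assumptions A--D, Algorithm \ref{alg:eval} needs work $\cO((1+\ell)^2N_k)$. Its output satisfies $\|u_k^\ell(z)\|_\infty\le3M$ and
\[
\|u_k^\ell(z)-U_k(z)\|_0+|J_k^\ell(z)-J_k(z)|\lesssim2^{-\ell}\eta_k^2,\qquad
\|u_k^\ell(z)-U_k(z)\|_a\lesssim\eta_k.
\]
\end{theorem}
\begin{proof}
For $k=0$ the output is exact. By Lemma \ref{lem:poisson} and (\ref{coarse}), all iterates are bounded by $3M$, and $u^+=\mathit{Correction}(z,u,i,\ell)$ satisfies
\begin{align}
\|u^+-U_i\|_0&\le\tfrac12\|u-U_i\|_0+C2^{-\ell}\eta_i^2,\label{step0}\\
\|u^+-U_i\|_a&\le K\eta_0\|u-U_i\|_0+\|T_iG(\lambda,u)-T_i^\ell G(\lambda,u)\|_a.\label{stepa}
\end{align}
Let $x_i\eta_i^2$ be the $L^2$ error after level $i$ of Step 1, so that $x_0=0$. By (\ref{mixed}), level $i$ starts with error at most $\beta^2(x_{i-1}+C)\eta_i^2$. Then (\ref{step0}) gives $x_i\le x_{i-1}/2+C$, so $x_i\lesssim1$. Step 2 reduces the error to $C2^{-\ell}\eta_k^2$. The energy estimate is (\ref{stepa}) for the last update. The estimate for $J_k^\ell$ holds because $\mathcal J(z,\cdot)$ is Lipschitz in $L^2$ on $\{\|u\|_\infty\le4M\}$. The work bound follows from Lemma \ref{lem:poisson}.
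\end{proof}

\section{Multigrid scheme for all eigenpairs in the window}
Fix the finest level $n\ge1$. For $0\le j\le n$, let $\rho_j$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $\rho_j^r\le\beta^{-2sj}(j+1)^{-2}$. Define $\ell_j$ by $2^{-\ell_j}=\rho_j^r$, and set $\tau_j=\rho_j+\eta_n^2$. Then $\rho_0=1$, the ratios $\rho_{j-1}/\rho_j$ are bounded, and
\begin{equation}\label{param}
\rho_j^r\eta_{n-j}^2\le\frac{\eta_n^2}{(j+1)^2},\qquad\ell_j\lesssim j,\qquad\tau_j\lesssim(j+1)^2\rho_j.
\end{equation}
The last bound uses $\eta_n^2\lesssim\beta^{-2sj}\lesssim(j+1)^2\rho_j^r$.

A box of size $\rho$ is a translate $D\subset Q$ of $\rho Q$. Let $I_D$ be Lagrange interpolation by polynomials of total degree less than $r$, at the scaled copy in $D$ of a fixed unisolvent set in $Q$. By Taylor's formula,
\begin{equation}\label{interp}
\sup_D|I_Dg|\lesssim\sup_D|g|,\qquad\sup_D|g-I_Dg|\lesssim\rho^r\|g\|_{C^r(Q)}.
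\end{equation}
We put $J_{-1}=J_{-1}^\ell=0$, and write $y=(y^R,y^e)$ for $y\in\R^m\times\R$. The scheme has a threshold $C_*$ and two variants. The \emph{full variant} omits Step 2(c), and the \emph{ground state variant} includes it.

\begin{algorithm}\label{alg:main}
Multigrid Enclosure Scheme
\begin{enumerate}
\item Start with the list $\mathcal A=\{Q\}$ and the polynomial $p_Q=0$.
\item For $j=0,\dots,n$, with $k=n-j$ and $\ell=\ell_j$, do the following.
\begin{enumerate}
\item Split each box of $\mathcal A$ into boxes of size $\rho_j$, which inherit its polynomial.
\item For each $D\in\mathcal A$, with centre $c_D$, compute $y_D=J_k^\ell(c_D)+p_D(c_D)$. Delete $D$ if $|y_D^R|>C_*\tau_j$.
\item Delete each $D$ with $y_D^e>\min_{D'\in\mathcal A}y_{D'}^e+C_*^2\tau_j$.
\item For each remaining $D$, replace $p_D$ by $p_D+I_D(J_k^\ell-J_{k-1}^\ell)$.
\end{enumerate}
\item For $D\in\mathcal A$ let $Z_D=\{z\in D:|p_D^R(z)|\le C_*\eta_n^2\}$. If $Z_D\ne\emptyset$, compute $z_D\in D$ and $e_D\in\R$ such that, for some $z'\in Z_D$,
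\[
|z_D-z'|\le\eta_n^2,\qquad p_D^e(z')\le e_D\le\min_{Z_D}p_D^e+\eta_n^2.
\]
\end{enumerate}
The output is the set $\cZ_n=\bigcup_DZ_D$, described by its boxes and polynomials, and the finite list $\cP_n$ of the points $z_D$ with their values $e_D$. For any $z=(\lambda,\xi)\in Q$, Algorithm \ref{alg:eval} supplies the approximate eigenpair $(\lambda,u_{h_n}(z))$, where $u_{h_n}(z):=u_n^0(z)$.
\end{algorithm}

The implementation of Step 3 is given in Section 6. From now on $C_*\ge C_0$ is fixed and counted among the data. The constant $C_0$ is determined in the next two proofs and depends only on the other data.

\begin{theorem}\label{thm:main}
Let Assumptions A--D hold. For every $n\ge1$, the full variant of Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] For $n\le i\le\infty$, the set $\cZ_n$ contains all zeros of $R_i$ in $Q$. In particular, for every $(\lambda,u)\in\cE_i(M)$ the point $z=(\lambda,P_0u)$ belongs to $\cZ_n$, and
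\begin{equation}\label{err}
\|u-u_{h_n}(z)\|_0+\eta_n\|u-u_{h_n}(z)\|_a\lesssim\eta_n^2.
\end{equation}
\item[(b)] For every $z=(\lambda,\xi)\in\cZ_n\cup\cP_n$, the function $u=U(z)\in V$ satisfies (\ref{err}) and
\begin{equation}\label{back}
\|-\Delta u+f(\cdot,u)-\lambda u\|_{-1}+\bigl|\|u\|_0^2-1\bigr|\lesssim|R(z)|\lesssim\eta_n^2.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:reg} gives $\|J_k-J_{k-1}\|_{C^r(Q)}\lesssim\eta_k^2$. This includes $k=0$, because $\eta_0$ is fixed by the data. By (\ref{interp}), Theorem \ref{thm:eval} and (\ref{param}), the polynomial added at stage $j$ satisfies
\[
\sup_D\bigl|J_k-J_{k-1}-I_D(J_k^\ell-J_{k-1}^\ell)\bigr|\lesssim(\rho_j^r+2^{-\ell_j})\eta_k^2\lesssim\frac{\eta_n^2}{(j+1)^2}.
\]
These errors are summable in $j$. So $\sup_D|J_n-J_k-p_D|\lesssim\eta_n^2$ in Step 2(b), and $\sup_D|J_n-p_D|\lesssim\eta_n^2$ in Step 3. Now use (\ref{mixed}), Theorem \ref{thm:eval} and the Lipschitz bound for $J_i$. We obtain a constant $C_1$, independent of $C_*$, such that for $z\in D$ and $n\le i\le\infty$,
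\begin{align}
|y_D-J_i(z)|&\le C_1\tau_j&&\text{in Step 2(b)},\label{test}\\
|p_D(z)-J_i(z)|&\le C_1\eta_n^2&&\text{in Step 3}.\label{final}
\end{align}
These two estimates hold in both variants.

Take $C_0\ge C_1$. By (\ref{test}), a box containing a zero of $R_i$ is never deleted in Step 2(b). By (\ref{final}), this zero belongs to $\cZ_n$. For $(\lambda,u)\in\cE_i(M)$, Lemma \ref{lem:red} gives $R_i(z)=0$ and $u=U_i(z)$, and (\ref{err}) follows from Theorems \ref{thm:reg} and \ref{thm:eval}. This proves (a).

The same two theorems give (\ref{err}) for $u=U(z)$ and any $z\in Q$. On $\cZ_n$ we have $|R|\le(C_*+C_1)\eta_n^2$ by (\ref{final}). Since $R$ is Lipschitz, $|R|\lesssim\eta_n^2$ on $\cP_n$ as well. Finally, the $H^{-1}$ norm in (\ref{back}) equals $\|u-TG(\lambda,u)\|_a$, which is $\|\xi-T_0G(\lambda,u)\|_a\lesssim|R(z)|$ by (\ref{ident}).
\end{proof}

For the minimal energy, the error itself is of optimal order.

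\begin{theorem}\label{thm:ground}
Let Assumptions A--E hold. In either variant of Algorithm \ref{alg:main}, the list $\cP_n$ is nonempty. Let $D$ be a box with the least value $e_D$. Then $|e_D-E_0|\lesssim\eta_n^2$. If $n$ exceeds a number depending only on the data, then $\widehat u=u_{h_n}(z_D)/\|u_{h_n}(z_D)\|_0$ satisfies
\[
0\le E(\widehat u)-E_0\lesssim\eta_n^2.
\]
\end{theorem}
\begin{proof}
By Assumption E and Lemma \ref{lem:red}, there is $z^*\in Q$ with $R(z^*)=0$ and $e(z^*)=E_0$. We first show that
\begin{equation}\label{pen}
e(z)\ge E_0-C_2|R(z)|\qquad\forall z\in Q,
\end{equation}
with $C_2$ independent of $C_*$. If $|R(z)|>1/4$, this holds because $e$ is bounded. Otherwise $v=U(z)/\|U(z)\|_0$ satisfies $\|v\|_\infty\le4M$, so $E(v)\ge E_0$. Since $|E(v)-e(z)|\lesssim|R(z)|$, (\ref{pen}) follows.

A box which passes Step 2(b) has $|R|\le2C_*\tau_j$ at its centre. By (\ref{test}) and (\ref{pen}), its value $y^e$ is at least $E_0-(C_1+2C_2C_*)\tau_j$. A box containing $z^*$ passes Step 2(b) and has $y^e\le E_0+C_1\tau_j$. Choose $C_0$ so that $C_*^2\ge2C_1+2C_2C_*$ for all $C_*\ge C_0$. Then this box also passes Step 2(c), and $z^*\in\cZ_n$.

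By (\ref{final}) and Step 3, the minimizing box satisfies
\[
e_D\le E_0+C\eta_n^2,\qquad|e_D-e(z_D)|+|R(z_D)|\lesssim\eta_n^2.
\]
Together with (\ref{pen}), this gives $|e_D-E_0|\lesssim\eta_n^2$.

Write $z_D=(\lambda,\xi)$ and $u=U(z_D)$, so that (\ref{err}) and (\ref{back}) hold. For large $n$ we have $\|\widehat u\|_\infty\le4M$ and $\|\widehat u-u\|_a\lesssim\eta_n$. In particular $E(\widehat u)\ge E_0$. Let $\mathcal L(v)=E(v)-\frac\lambda2(\|v\|_0^2-1)$. Taylor's formula and (\ref{back}) give
\[
E(\widehat u)=\mathcal L(\widehat u)\le\mathcal L(u)+C\eta_n^2\|\widehat u-u\|_a+C\|\widehat u-u\|_a^2\le E_0+C\eta_n^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:forward}
Under the conditions of Theorem \ref{thm:main}, the following holds for large $n$.
\begin{enumerate}
\item[(a)] Let $(\lambda^*,u^*)\in\cE(M)$ be nondegenerate. There is a neighbourhood $\mathcal N$ of $(\lambda^*,P_0u^*)$, independent of $n$, which meets $\cP_n$ and is such that every $z=(\lambda,\xi)\in\mathcal N\cap(\cZ_n\cup\cP_n)$ satisfies
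\[
|\lambda^*-\lambda|+\|u^*-u_{h_n}(z)\|_0+\eta_n\|u^*-u_{h_n}(z)\|_a\le C_f\eta_n^2.
\]
\item[(b)] There is a sequence $\omega_n\to0$ such that, for every $z\in\cZ_n\cup\cP_n$, some $(\lambda^*,u^*)\in\cE(3M)$ satisfies $|\lambda^*-\lambda|+\|u^*-u_{h_n}(z)\|_0\le\omega_n$. If $f$ is a polynomial in $t$ with bounded coefficients, then $\omega_n\le C_f\eta_n^{2\theta}$ for some $\theta\in(0,1]$ depending on the problem.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $Z$ be the zero set of $R$ in $Q$, and let $z^*\in Z$. If $R'(z^*)(\mu,\zeta)=0$, differentiation of (\ref{ident}) shows that $\mu$ and $v=U'(z^*)(\mu,\zeta)$ solve (\ref{lin}). Since $P_0v=\zeta$, we obtain
\begin{equation}\label{kernel}
\dim\ker R'(z^*)\le\text{nullity of }(\lambda^*,U(z^*)).
\end{equation}
In case (a), $R'(z^*)$ is therefore invertible, so $|z-z^*|\le C_f|R(z)|$ in a neighbourhood $\mathcal N$ of $z^*$. The final box containing $z^*$ contributes a point to $\cP_n$, and its size $\rho_n$ tends to zero. The estimate follows from Theorem \ref{thm:main}(b) and the Lipschitz continuity of $U$.

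For (b), compactness shows that $\operatorname{dist}(z,Z)\to0$ uniformly as $|R(z)|\to0$. If $Z$ is empty, then so is the output for large $n$. For polynomial $f$, the implicit function theorem shows that $R$ is real analytic near $Q$. The \L ojasiewicz inequality for continuous subanalytic functions on a compact subanalytic set \cite[Theorem 6.4]{BM} then gives $\operatorname{dist}(z,Z)\le C_f|R(z)|^\theta$ on $Q$. We conclude as in (a).
\end{proof}

\begin{remark}
The $H^1$ supercloseness in \cite[Theorem 5.1]{Xie} is also recovered at nondegenerate eigenpairs. In case (a), let $(\bar\lambda,\bar u)\in\cE_n(M)$ have $(\bar\lambda,P_0\bar u)\in\mathcal N$. This point lies in $\cZ_n$, so $\|\bar u-U_n(z)\|_a\le C_f\eta_n^2$. Apply one more correction to $u_{h_n}(z)$, solving its Poisson problem with energy error $\cO(\eta_n^2)$. By (\ref{stepa}), the result $u^+$ satisfies $\|\bar u-u^+\|_a\le C_f\eta_n^2$. In \cite{Xie}, solves of this accuracy are assumed to have linear cost. Under Assumption B alone, this one solve costs $\cO(N_n\log N_n)$. None of our other results needs it.
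\end{remark}

\section{Work estimate of the multigrid scheme}
The work depends on how many boxes survive, and this number is controlled by the nullity. Every eigenpair in $\cE(3M)$ has nullity at most $m$. Indeed, if $(\mu,v)$ solves (\ref{lin}) with $\mu=0$ and $P_0v=0$, then $v=S_\infty((\lambda-f_t(\cdot,u))v)$, and $v=0$ by (\ref{coarse}) and (\ref{Tdiff}). Thus $\kappa=m$ is always allowed in the next theorem.

\begin{theorem}\label{thm:work}
Let Assumptions A--D hold. For the full variant, let the integer $\kappa\in[0,m]$ bound the nullities of all eigenpairs in $\cE(3M)$. For the ground state variant, let Assumption E hold as well, and let $\kappa$ bound only the nullities of the ground states. If
\begin{equation}\label{smooth}
rd>2s\kappa,
\end{equation}
then Algorithm \ref{alg:main} satisfies
\[
{\rm Total\ work}\le C_fN_n.
\]
For $\kappa=m$ the constant depends only on the data. Each function $u_{h_n}(z)$ costs $\cO(N_n)$ more.
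\end{theorem}
\begin{proof}
Let $\Psi=|R|$ for the full variant, and $\Psi=|R|+\max\{e-E_0,0\}$ for the ground state variant. We claim that
\begin{equation}\label{vol}
\operatorname{vol}\{z\in Q:\Psi(z)\le\tau\}\le C_f\tau^{m-\kappa}\qquad\forall\tau>0.
\end{equation}
For $\kappa=m$ this holds with the constant $\operatorname{vol}Q$. Otherwise, let $\Psi(z^*)=0$. By (\ref{kernel}), some $m-\kappa$ components of $R$ have independent gradients at $z^*$. Together with $\kappa$ linear functions they form a $C^1$ chart near $z^*$. By the change of variables formula, (\ref{vol}) holds for the part of the set in a small neighbourhood of $z^*$. Finitely many such neighbourhoods cover the compact zero set of $\Psi$, and outside them $\Psi$ has a positive lower bound. This proves (\ref{vol}) for small $\tau$. For the remaining $\tau$, enlarge $C_f$.

Let $a_j$ be the number of boxes that survive stage $j$. By (\ref{test}), $\Psi\lesssim\tau_j$ on each of them. For the ground state variant we use here that the minimum in Step 2(c) is at most $E_0+C_1\tau_j$, as shown in the proof of Theorem \ref{thm:ground}. The boxes have disjoint interiors, so (\ref{vol}) and (\ref{param}) give
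\[
a_j\le C_f\tau_j^{m-\kappa}\rho_j^{-m}\le C_f(j+1)^{2m}\rho_j^{-\kappa}\le C_f(j+1)^{4m}\beta^{2s\kappa j/r}.
\]
Stage $0$ examines one box, and stage $j\ge1$ examines $\cO(a_{j-1})$ boxes. Each box needs a bounded number of calls of Algorithm \ref{alg:eval}, of cost $\cO((j+1)^2N_{n-j})$. The work of Step 2 is therefore at most
\begin{equation}\label{sum}
C_fN_n\sum_{j=0}^n(j+1)^{4m+2}\beta^{-(d-2s\kappa/r)j},
\end{equation}
and the sum is bounded independently of $n$ by (\ref{smooth}).

It remains to implement Step 3. For a box $D'\subset D$ and a number $t$, consider the statement
\[
\exists z\in D':\quad|p_D^R(z)|\le C_*\eta_n^2\ \text{ and }\ p_D^e(z)\le t.
\]
By Tarski's quantifier elimination theorem \cite{BPR}, it is equivalent to a Boolean combination of polynomial inequalities in the coefficients of $p_D$, the corners of $D'$ and the two thresholds. This combination depends only on $m$ and $r$. So the statement is decided in $\cO(1)$ operations.

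By (\ref{final}), $|p_D^e|\lesssim1$ on $D$. Hence one test decides whether $Z_D$ is empty, and if it is not, $\cO(n)$ bisections in $t$ produce $e_D$. With $t=e_D$ fixed, $\cO(n)$ bisections of the box produce a box of diameter at most $\eta_n^2$ for which the statement is true. Its centre serves as $z_D$. The work of Step 3 is thus $\cO(na_n)$, which is bounded by the last term of (\ref{sum}). The final assertion is part of Theorem \ref{thm:eval}.
\end{proof}

\begin{remark}
Several points of $\cP_n$ may approximate the same eigenpair. Suppose that $R$ has finitely many zeros in $Q$, and that either $f$ is polynomial in $t$ or the corresponding eigenpairs are all nondegenerate. By the proof of Corollary \ref{cor:forward}, the points of $\cP_n$ then form one cluster around each zero, of radius exponentially small in $n$. For large $n$, a greedily chosen maximal $1/n$-separated subset contains exactly one point of each cluster. In this case, under (\ref{smooth}), approximations of all eigenfunctions in the window are written out in total work $C_fN_n$.
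\end{remark}

In the plane, the nullity of a ground state has an absolute bound. The proof uses Cheng's nodal argument \cite{Cheng}; see \cite{Kokarev} for its extension to nonsmooth potentials.

\begin{corollary}\label{cor:plane}
Let $d=2$, and let Assumptions A--E hold with $r=5$. Then the ground state variant of Algorithm \ref{alg:main} attains the estimates of Theorem \ref{thm:ground} with work at most $C_fN_n$.
\end{corollary}
\begin{proof}
Since $5\cdot2>2s\cdot4$, it suffices to show that every ground state $(\lambda,u)$ has nullity at most $4$. Let $L=-\Delta+f_t(\cdot,u)-\lambda$, which has a bounded potential. For bounded $v\in V$ with $(u,v)=0$ and small $|t|$, the functions $(u+tv)/\|u+tv\|_0$ are admissible in the definition of $E_0$. Hence $\langle Lv,v\rangle\ge0$. By density this holds for all $v\in V$ orthogonal to $u$, so the second Dirichlet eigenvalue of $L$ is nonnegative. Thus $\ker L$ is trivial, or the one-dimensional first eigenspace, or the second eigenspace.

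Suppose that $\dim\ker L\ge4$. Functions in $\ker L$ are $C^1$ in $\Omega$, so some $0\ne w\in\ker L$ vanishes with its gradient at a point $x_0\in\Omega$. By unique continuation and the local expansion of Hartman and Wintner \cite{HW,Kokarev},
\[
w(x_0+y)=P(y)+o(|y|^j),
\]
where $P\ne0$ is a homogeneous harmonic polynomial of degree $j\ge2$. So there are four short segments leaving $x_0$ on which $w$ has, in cyclic order, the signs $+,-,+,-$. By Courant's theorem, a second eigenfunction has at most two nodal domains, so $\{w>0\}$ and $\{w<0\}$ are connected. Joining the two positive segments inside $\{w>0\}$ gives a Jordan curve through $x_0$ which separates the two negative segments. This is a contradiction.

Hence $\dim\ker L\le3$. The unknown $\mu$ in (\ref{lin}) adds at most one dimension.
\end{proof}

\section{Two lower bounds}
On a convex domain, $\eta_n^2\approx N_n^{-2/d}$. For $rd>2m$, Theorems \ref{thm:ground} and \ref{thm:work} therefore give the minimal energy with error $\cO(q^{-2/d})$ in work $\cO(q)$, uniformly over all $f$ satisfying the assumptions with the same data. The scheme sees $f$ only through element integrals, which are linear functionals of $f$.

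We show that this order is the best possible, already for the family $f(x,t)=W(x)t$ with $\|W\|_\infty\le1$. By Remark \ref{rem:sign}, this family satisfies Assumptions C and E with common data, for every $r$. The proof is an adversary argument of the kind usual in information-based complexity; compare \cite{Papageorgiou} for information consisting of function values.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\Omega$, with the following property. Suppose that a deterministic algorithm uses at most $q\ge1$ adaptively chosen linear functionals of $W$. Then its error in the minimal energy is at least $cq^{-2/d}$ for some $W$ with $\|W\|_\infty\le1$.
\end{theorem}
\begin{proof}
In this proof, constants depend only on $\Omega$. Let $(\nu,\phi)$ be the first Dirichlet eigenpair of $-\Delta$, with $\phi>0$ and $\|\phi\|_0=1$. Split a fixed closed cube in $\Omega$ into $q'$ equal cubes of side $\delta\approx q^{-1/d}$, where $2q\le q'\le2^{d+1}q$. Let $w_i$ be the scaled copy, in the $i$-th cube, of a fixed nonzero smooth bump with values in $[0,1]$.

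Run the algorithm for $W=0$. The vectors $t\in[-1,1]^{q'}$ for which $W=\sum_it_iw_i$ is annihilated by the functionals used form a nonempty symmetric polytope. A vertex has at least $q'-q\ge q'/2$ entries equal to $\pm1$. Take the corresponding $W$, with the sign for which $\int W\phi^2\le0$. The algorithm gives the same output for $W$ as for $0$. Moreover, $\int W^2\phi\ge c_1>0$ and $\|W\|_a^2\le C\delta^{-2}$. For $v=\phi-\tau W$ with $\tau>0$,
\[
\|v\|_a^2+\int_\Omega Wv^2-\nu\|v\|_0^2\le\tau^2\|W\|_a^2-2c_1\tau+\tau^2|\Omega|.
\]
Choose $\tau$ to be a small multiple of $\delta^2$. Then the first eigenvalue of $-\Delta+W$ is at most $\nu-c_2\delta^2$ with $c_2>0$. The two minimal energies differ by at least $c_2\delta^2/2$, and the result follows.
\end{proof}

The second bound shows that the dependence on the gap in \cite{Xie} is a property of the algorithm. Let $\Omega=(0,1)^2$ and $\beta=2$, and use bilinear elements on uniform grids with cells $h_k\times h_k/2$. The discrete eigenfunctions of $-\Delta$ are the interpolants of $\phi_{ij}=2\sin(i\pi x_1)\sin(j\pi x_2)$, with eigenvalues
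\begin{equation}\label{disc}
(i^2+j^2)\pi^2+\frac{\pi^4h_k^2}{12}\Bigl(i^4+\frac{j^4}4\Bigr)+\cO(h_k^4).
\end{equation}
On fine grids the second one is therefore simple and belongs to $\phi_{12}$. Fix any $H$ so small that the first two eigenvalues on $V_H$ satisfy $\nu_1<3\pi^2$ and $5\pi^2<\nu_2<6\pi^2$. Let
\[
f(x,u)=\epsilon W(x)u,\qquad W=\cos(\pi x_1)\cos(\pi x_2),\qquad0<\epsilon\le1.
\]
Apply \cite[Algorithms 3.1 and 5.1]{Xie} to the second eigenpair, with exact linear solves. That is, start on a level $k_1$ with the second discrete eigenpair $(\lambda_{k_1},u_{k_1})$. Put $\widetilde u_{k+1}=T_{k+1}G(\lambda_k,u_k)$, and let $(\lambda_{k+1},u_{k+1})$ be a second Ritz pair on $Y_{k+1}=V_H+\operatorname{span}\{\widetilde u_{k+1}\}$.

\begin{theorem}\label{thm:fail}
In this example there are no $C,\alpha>0$ such that
\begin{equation}\label{false}
\|-\Delta u_k+\epsilon Wu_k-\lambda_ku_k\|_{-1}\le Ch_k^\alpha
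\end{equation}
for all $k\ge k_1\ge1$ and all $\epsilon\in(0,1]$.
\end{theorem}
\begin{proof}
Suppose that (\ref{false}) holds, with $\alpha\le1$. Below, $k_1$ is large, $\epsilon$ is small, and the constants depend on neither. Since $V_H$ has codimension at most one in $Y_{k+1}$, the Ritz values $\theta_i$ on $Y_{k+1}$ satisfy
\[
\theta_1\le\nu_1+\epsilon,\qquad5\pi^2-\epsilon\le\theta_2\le\nu_2+\epsilon,\qquad\theta_3\ge\nu_2-\epsilon.
\]
The bounds for $\theta_2$ also hold for $\lambda_{k_1}$. By (\ref{false}), $\lambda_k$ is within $Ch_k^\alpha$ of the spectrum of $-\Delta+\epsilon W$. Hence $|\lambda_k-5\pi^2|\le\epsilon+Ch_k^\alpha$, and $|\theta_i-\lambda_k|\ge(\nu_2-5\pi^2)/2$ for $i\ne2$.

Assumption A and (\ref{false}) give $\|\widetilde u_{k+1}-u_k\|_a\le Ch_k^\alpha$. So $(\lambda_k,\widetilde u_{k+1})$ also has residual at most $Ch_k^\alpha$. If $c_i$ are the coefficients of $\widetilde u_{k+1}$ in the $L^2$-orthonormal Ritz basis, this implies
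\[
\sum_i\frac{(\theta_i-\lambda_k)^2}{\theta_i}c_i^2\le Ch_k^{2\alpha},\qquad\text{and so}\qquad\sum_{i\ne2}c_i^2\le Ch_k^{2\alpha}.
\]
After a choice of signs, $\|u_{k+1}-u_k\|_0\le Ch_k^\alpha$. Thus $u_k$ converges in $L^2$ to a normalized eigenfunction $u^\epsilon$, whose eigenvalue is within $\epsilon$ of $5\pi^2$, and
\begin{equation}\label{stuck}
\|u^\epsilon-u_{k_1}\|_0\le Ch_{k_1}^\alpha.
\end{equation}

We have $(W\phi_{12},\phi_{12})=(W\phi_{21},\phi_{21})=0$ and $(W\phi_{12},\phi_{21})=1/4$. So the two eigenvalues near $5\pi^2$ are $5\pi^2\pm\epsilon/4+\cO(\epsilon^2)$, and they are simple. The operator commutes with the exchange of $x_1$ and $x_2$. Hence $u^\epsilon$ is even or odd under this exchange, and $|(u^\epsilon,\phi_{12})|\le1/\sqrt2$. On the other hand, fix $k_1$ and let $\epsilon\to0$. By (\ref{disc}), $u_{k_1}$ tends, up to sign, to the normalized interpolant of $\phi_{12}$. For large $k_1$ this contradicts (\ref{stuck}).
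\end{proof}

For the same family and $H$ satisfying (\ref{coarse}), the pairs $(\lambda,u_{h_n}(z))$ produced by Algorithm \ref{alg:main} satisfy (\ref{false}) with $\alpha=1$, by (\ref{err}) and (\ref{back}). With $r>m$, the work is $\cO(N_n)$ uniformly in $\epsilon$. Theorem \ref{thm:fail} concerns the single-vector scheme of \cite{Xie}, and says nothing against block methods for linear problems.

\section{Concluding remarks}
We have shown that multigrid efficiency for the problem (\ref{evp}) does not require stable eigenpairs. The assumptions on Galerkin errors in \cite{Xie,JXXX} can be replaced by smoothness of $f$ in $u$, to an order proportional to the nullity. All eigenpairs in a bounded window are then enclosed in linear work, and no unknown iteration count remains in the estimate. For planar ground states, six derivatives are always enough.

We do not know whether condition (\ref{smooth}) is necessary, or whether a fixed order of smoothness suffices for ground states in three dimensions, where the nodal argument is not available. The effects of quadrature and rounding, and a reduction of the dependence on $\dim V_H$, also remain to be studied.

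\end{document}
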